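# A short proof that separating flower inequalities is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Flower inequalities are valid for the multilinear polytope of a hypergraph. Del Pia, Khajavirad and Sahinidis proved that, when the rank of the hypergraph is unrestricted, it is NP-hard to decide whether a point of the standard linearization violates a flower inequality, with or without a prescribed center. We give a shorter proof by a direct reduction from the stable set problem. Given a graph and an integer $t$, we construct a point at which the flower inequalities with one particular center read $|S|\le t$, for the nonempty stable sets $S$ of the graph, and all other flower inequalities hold trivially. The same construction shows that separating running intersection inequalities is NP-hard for unrestricted rank.

**Keywords** Multilinear polytope · Flower inequalities · Running intersection inequalities · Separation problem · Stable sets

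**Mathematics Subject Classification** 90C09 · 90C57 · 90C60

## 1 Introduction

A polynomial optimization problem in binary variables can be linearized by introducing one variable for each monomial. The resulting relaxation is often weak and is strengthened with cutting planes. To use an exponentially large family of cutting planes, one needs to recognize whether a given point violates one of its members.

**The multilinear polytope** A *hypergraph* $G=(V,E)$ consists of a finite set $V$ of nodes and a set $E$ of edges, each of which is a set of at least two nodes. Its *rank* is the largest size of an edge. The *multilinear polytope* of $G$ [3] is

$$
\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
$$

Del Pia and Khajavirad introduced two families of valid inequalities for this polytope. Flower inequalities [4] extend the 2-link inequalities of Crama and Rodríguez-Heck [2], and running intersection inequalities [5] extend flower inequalities.

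**Complexity of separation** In [6], Del Pia, Khajavirad and Sahinidis separate running intersection inequalities in polynomial time for fixed rank, and prove that separating flower inequalities is NP-hard in general. Later papers [7, 10, 12] refer to [6] for the hardness result, and we know of no other proof of it.

The argument in [6] starts from 3-dimensional matching. It adds loops and costs to obtain a perfect matching problem, establishes a gap between the costs of yes- and no-instances, and translates perfect matchings into flower inequalities centered at a new edge. It then examines two kinds of flower inequalities centered at the original triples.

**Our contribution** We prove the hardness theorem of [6] in full by a single reduction from the stable set problem. Three features make the argument simpler.

- Each neighbor lowers the right-hand side of the relevant flower inequality by the same amount, so the inequality just counts its neighbors. No auxiliary matching problem or cost gap is needed.
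- Apart from one large edge, any two edges share at most one node. Hence no flower inequality links two of the small edges.
- The hardness of the stable set problem follows from that of satisfiability in a few lines (Remark 1). By comparison, 3-dimensional matching is reached from satisfiability by four reductions in [9], and from 3-satisfiability by a gadget construction in [8].

From [6] we keep the idea of adding an edge that contains every node, giving it the value zero, and giving all nodes a common value. Representing a vertex of a graph by its incident edges is the classical reduction to set packing [9]. What we add is a point that makes these two ideas fit together.

The construction also shows that separating running intersection inequalities is NP-hard when the rank is unrestricted. This does not follow formally from hardness for a subfamily, and we have not seen it proved elsewhere.

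**Organization** Section 2 defines the inequalities. Section 3 contains the new proof, and Sect. 4 extends it to running intersection inequalities.

## 2 Flower and running intersection inequalities

Throughout, we write $y_p:=1-z_p$ and $\bar y_p:=1-\bar z_p$ for $p\in V\cup E$. Flower inequalities also appear in this complemented form in [6, 12].

**Definition 1** Let $e_0,e_1,\dots,e_m$, with $m\ge1$, be distinct edges of $G$. Suppose that the sets $p_k:=e_0\cap e_k$, $k=1,\dots,m$, are pairwise disjoint and have at least two nodes each. Let $R:=e_0\setminus\bigcup_{k=1}^m e_k$. The *flower inequality* with *center* $e_0$ and *neighbors* $e_1,\dots,e_m$ is $\sum_{v\in R}z_v+\sum_{k=1}^m z_{e_k}-z_{e_0}\le |R|+m-1$, that is,

$$
y_{e_0}\le\sum_{v\in R}y_v+\sum_{k=1}^m y_{e_k}. \tag{1}
$$

The next definition is [6, Definition 1] in the variables $y$. It is used only in Sect. 4.

**Definition 2** Let $e_0,e_1,\dots,e_m$, with $m\ge1$, be distinct edges of $G$. Define $p_k$ and $R$ as above, and let $N_k:=p_k\cap\bigcup_{1\le j<k}p_j$. Suppose that

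(i) each $p_k$ has at least two nodes;

(ii) $p_k\not\subseteq p_j$ for $j\ne k$;

(iii) for each $k\ge2$, the set $N_k$ is contained in one of $p_1,\dots,p_{k-1}$.

Choose a node $w_k$ in each nonempty $N_k$. The corresponding *running intersection inequality* with center $e_0$ and neighbors $e_1,\dots,e_m$ is

$$
y_{e_0}\le\sum_{v\in R}y_v+\sum_{k=1}^m y_{e_k}-\sum_{k:\,N_k\neq\emptyset}y_{w_k}. \tag{2}
$$

## 3 Hardness of separating flower inequalities

As in [6], the point to be separated is required to lie in the *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$. This is the set of all $z$ such that $y_v\ge0$ for every $v\in V$ and

$$
\max_{v\in e}y_v\ \le\ y_e\ \le\ \min\Big\{1,\sum_{v\in e}y_v\Big\}\qquad\forall e\in E. \tag{3}
$$

A set of vertices of a graph is *stable* if no two of them are adjacent. The only result we use is that the following problem is NP-hard [9]: given a simple graph $H$ and an integer $t$, does $H$ have a stable set with more than $t$ vertices?

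**Theorem 1** ([6, Theorem 1]) *The following problems are NP-hard, where the input includes a hypergraph $G$ of unrestricted rank and a rational point $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$.*

(P1) *For a given edge $e_0$, decide whether $\bar z$ violates some flower inequality with center $e_0$.*

(P2) *Decide whether $\bar z$ violates some flower inequality.*

*Proof* Let $H=(U,F)$ and $t$ be an instance of the stable set problem. Deleting an isolated vertex and decreasing $t$ by one preserves the answer, so we assume that $H$ has no isolated vertices. We also assume $0\le t<|U|$, since otherwise the answer is immediate.

**Construction** Let $V:=U\cup F$ and $n:=|V|$. The hypergraph $G$ has node set $V$. Its edges are $e_0:=V$ and the *stars*

$$
s_u:=\{u\}\cup\{f\in F: u\in f\},\qquad u\in U.
$$

Two distinct stars $s_u,s_{u'}$ share exactly one node if $u$ and $u'$ are adjacent in $H$, and are disjoint otherwise. Let $\varepsilon:=1/(n-t)$, and define $\bar z$ by

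$$
\bar y_v:=\varepsilon\quad(v\in V),\qquad
\bar y_{s_u}:=(|s_u|-1)\,\varepsilon\quad(u\in U),\qquad
\bar y_{e_0}:=(n-t)\,\varepsilon=1. \tag{4}
$$

This takes polynomial time. Since $1\le |s_u|-1\le|F|\le n-t\le n$, every edge $e$ of $G$ satisfies $\varepsilon\le\bar y_e\le\min\{1,|e|\varepsilon\}$. This is (3), so $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$.

**Inequalities centered at a star** A neighbor shares at least two nodes with the center, so the only possible neighbor of $s_u$ is $e_0$. At $\bar z$, inequality (1) then reads $\bar y_{s_u}\le\bar y_{e_0}=1$, which holds.

**Inequalities centered at $e_0$** The possible sets of neighbors are the nonempty families of pairwise disjoint stars, that is, the families $\{s_u:u\in S\}$ with $S$ a nonempty stable set of $H$. At $\bar z$, after division by $\varepsilon$, inequality (1) reads

$$
n-t\ \le\ \Big(n-\sum_{u\in S}|s_u|\Big)+\sum_{u\in S}\big(|s_u|-1\big)\ =\ n-|S|.
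$$

It is violated exactly when $|S|>t$.

Hence (P1) and (P2) both have a positive answer if and only if $H$ has a stable set with more than $t$ vertices. $\square$

*Remark 1* For completeness we recall the standard reduction from satisfiability to the stable set problem, stated for cliques in [9]. Given a formula in conjunctive normal form with $t+1$ clauses, take one vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or are negations of each other. A stable set with more than $t$ vertices is a consistent choice of one literal from each clause, so one exists exactly when the formula is satisfiable. Thus the whole proof rests only on the NP-hardness of satisfiability [1].

*Remark 2* Some authors allow flower inequalities with no neighbors, or with neighbors that meet the center in a single node (see, e.g., [7]). This changes neither (P1) nor (P2). If $e_0\cap e_k=\{v\}$, then dropping $e_k$ replaces $\bar y_{e_k}$ in (1) by $\bar y_v\le\bar y_{e_k}$, so a violated inequality stays violated. With no neighbors, (1) is part of (3).

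## 4 Hardness of separating running intersection inequalities

In the construction of Sect. 3, running intersection inequalities correspond to induced forests in the way that flower inequalities correspond to stable sets.

We use a theorem of Lewis and Yannakakis [11]. Fix a graph property that is inherited by induced subgraphs, holds for infinitely many graphs, and fails for infinitely many graphs. Then it is NP-hard to decide, given a graph and an integer $k$, whether deleting at most $k$ vertices can produce a graph with the property. Taking the property of being a forest, it is NP-hard to decide whether a simple graph $H$ has an induced forest with more than $t$ vertices.

**Theorem 2** *For hypergraphs $G$ of unrestricted rank and rational points $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$, it is NP-hard to decide whether $\bar z$ violates some running intersection inequality. The same holds if the center is prescribed.*

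*Proof* Let $H=(U,F)$ and $t$ be an instance of the induced forest problem. As before, we may assume that $H$ has no isolated vertices and that $0\le t<|U|$. Construct $G$, $e_0$ and $\bar z\in\mathrm{MP}^{\mathrm{LP}}_G$ as in the proof of Theorem 1. By condition (i), the only inequality centered at a star $s_u$ is again $y_{s_u}\le y_{e_0}$, which holds at $\bar z$.

Now consider the center $e_0$ and a sequence of distinct stars $s_{u_1},\dots,s_{u_m}$. Condition (i) holds, and so does (ii), because $u_k$ belongs to no star other than $s_{u_k}$. The set $N_k$ consists of the edges of $H$ joining $u_k$ to $\{u_1,\dots,u_{k-1}\}$. Since two stars share at most one node, (iii) holds if and only if $|N_k|\le1$ for every $k$.

A nonempty set $S\subseteq U$ has an ordering with this property if and only if it induces a forest. Indeed, the last vertex of any cycle is adjacent to two earlier vertices. Conversely, in a forest we may root each tree and list parents before their children.

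For such an ordering of $S$, each $N_k$ has at most one element, and $|R|=n-\sum_k(|s_{u_k}|-|N_k|)$. At $\bar z$, after division by $\varepsilon$, inequality (2) therefore reads

$$
n-t\ \le\ |R|+\sum_{k=1}^m\big(|s_{u_k}|-1\big)-\sum_{k=1}^m|N_k|\ =\ n-|S|.
$$

Thus a violated inequality exists if and only if $H$ has an induced forest with more than $t$ vertices, and every violated inequality has center $e_0$. $\square$
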